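# PAC-Bayes under heavy tails with the variance of the Gibbs loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove two-sided PAC-Bayesian bounds for heavy-tailed losses in which the confidence term is multiplied by the variance $W_\rho$ of the posterior-averaged loss. Earlier bounds use the posterior average of the variances, or a raw moment, and these can be arbitrarily larger. Uniformly over posteriors $\rho$, and without knowing any moment, we estimate the Gibbs risk with error of order
$$\sqrt{\frac{V_\rho(K_\rho+1)+W_\rho\log(1/\delta)}{n}+W_\rho\,\epsilon}.$$
Here $V_\rho$ is the total variance of the loss, $K_\rho$ is the relative entropy to the prior, and $\epsilon$ is the fraction of adversarially corrupted data. On clean data, a version with one integer parameter is asymptotically within a factor $1.016$ of the minimax error. We show that the rate cannot be reached by estimating the risk of each hypothesis separately, and we extend it to losses with infinite variance.

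## 1 Introduction

PAC-Bayesian bounds control the risk of a randomized predictor, simultaneously for all posterior distributions, through the relative entropy to a prior [20]. The classical theory needs bounded or light-tailed losses. Alquier and Guedj [2] allowed heavy tails at the price of polynomial dependence on $1/\delta$. Holland [12] recovered logarithmic dependence by replacing the empirical risk with a soft truncation taken from Catoni and Giulini [5]. His theorem requires three bounded moments and a known bound on the second. It also contains a prior-dependent term that may grow with the sample size.

Two moments are now known to suffice. Rivasplata et al. [25] give a one-sided bound for non-negative losses. Kuzborskij and Szepesvári [15], Haddouche and Guedj [11], and Chugg et al. [6] give bounds that combine true and empirical second moments. Rodríguez-Gálvez et al. [26] obtain one-sided bounds from a raw $p$th moment. All of these results measure fluctuations for each hypothesis first and average over the posterior afterwards. They gain nothing when the fluctuations of different hypotheses cancel.

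Such cancellation is exploited in uniform mean estimation [19, 21, 23]. For a fixed function class, the error there is a Rademacher-type complexity plus a confidence term involving only the largest variance in the class; see [10] for a recent one-sided bound with raw moments. For bounded losses, one can take the class to be a relative entropy ball of posteriors and bound its complexity as in [14]. Under heavy tails this route fails, because that complexity is not controlled by second moments. For example, give many hypotheses independent losses, equal to $a$ with probability $a^{-2}$ and zero otherwise. At bounded relative entropy, a posterior can put mass of order $1/\log a$ on hypotheses with loss $a$ at a given observation, and $a/\log a$ is unbounded.

In this work we obtain the cancellation under heavy tails, for all posteriors at once and with nearly exact constants. We average the loss over several independent draws from the posterior *before* applying a robust estimator, and we design that estimator to need no scale or location. Section 2 reviews the existing bounds, and section 3 constructs the estimator. Section 4 gives the main theorem, the lower bounds, and the resulting learning rule. The remaining proofs are in the appendix.

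## 2 PAC-Bayesian theory based on hypothesis-wise estimates

Let $z_1,\dots,z_n$, with $n\ge2$, be independent with common law $\mu$ on $\mathcal Z$. Let $l:\mathcal H\times\mathcal Z\to\mathbb R$ be a measurable loss, and let $\nu$ be a prior on $\mathcal H$. For a posterior $\rho$ and $\delta\in(0,1)$, write
$$R(h)=\mathbf E_\mu l(h;z),\quad v(h)=\operatorname{var}_\mu l(h;z),\quad G_\rho=\mathbf E_\rho R,\quad K_\rho=\mathbf K(\rho;\nu),\quad L=\log(1/\delta),$$
where $\mathbf K$ is relative entropy. Call $\rho$ *admissible* if $K_\rho<\infty$ and $\mathbf E_\rho\mathbf E_\mu l^2<\infty$.

Let $\psi(u)=u-u^3/6$ on $[-\sqrt2,\sqrt2]$, extended continuously by constants. For $s>0$, put
$$\widehat R_\psi(h)=\frac sn\sum_{i=1}^n\psi\big(l(h;z_i)/s\big).$$
The result we improve is the following.

**Theorem 1** (Holland [12, Theorem 9]). *Let $l\ge0$ and $\delta\le e^{-1/9}$. Suppose that $\mathbf E_\mu l^2\le M_2$, $\mathbf E_\mu l^3\le M_3$ and $R\le\sqrt{nM_2/(4L)}$ on $\mathcal H$. Take $s^2=nM_2/(2L)$. With probability at least $1-\delta$, for all $\rho$,*
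$$G_\rho\le \mathbf E_\rho\widehat R_\psi+\frac1{\sqrt n}\Big(K_\rho+\frac{\log(8\pi M_2\delta^{-2})}2+M_2+\nu_n^*(\mathcal H)-1\Big)+O\Big(\frac1n\Big),$$
*where $\nu_n^*(\mathcal H)=\mathbf E_\nu e^{\sqrt n(R-\widehat R_\psi)}/\mathbf E_\nu e^{R-\widehat R_\psi}$.*

Removing $M_3$ and $\nu_n^*(\mathcal H)$ is possible with known tools, so the following bounds are the proper benchmark.

**Theorem 2** (PAC-Bayes under two moments [5, 11]). *Fix $s>0$. Each of the following holds with probability at least $1-2\delta$, for all admissible $\rho$:*
$$|G_\rho-\mathbf E_\rho\widehat R_\psi|\le\frac{\mathbf E_\rho\mathbf E_\mu l^2}{2s}+\frac{s(K_\rho+L)}n,\tag{1}$$
$$\Big|G_\rho-\frac1n\sum_i\mathbf E_\rho l(h;z_i)\Big|\le\frac1{2s}\mathbf E_\rho\Big[v(h)+\frac1n\sum_i\big(l(h;z_i)-R(h)\big)^2\Big]+\frac{s(K_\rho+L)}n.\tag{2}$$

Inequality (1) comes from the argument of Catoni and Giulini, which is also Lemma 3 of [12]. One applies Markov's inequality and a change of measure to
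$$\mathbf E_\mu e^{\pm\psi(l/s)}\le\exp\big(\pm R/s+\mathbf E_\mu l^2/(2s^2)\big).$$
Inequality (2) is due to Haddouche and Guedj. Even with the best $s$, both right-hand sides are at least $\sqrt{2\,\mathbf E_\rho v\,(K_\rho+L)/n}$.

To go below this level, split the total variance of the loss:
$$W_\rho=\operatorname{var}_\mu(\mathbf E_\rho l),\qquad D_\rho=\mathbf E_\mu\operatorname{var}_\rho l,\qquad V_\rho=W_\rho+D_\rho=\mathbf E_\rho v+\operatorname{var}_\rho R .$$
Thus $W_\rho$ is the variance of the *Gibbs loss* $\mathbf E_\rho l(h;z)$, and $D_\rho$ measures disagreement within the posterior. We always have
$$W_\rho\le\mathbf E_\rho v\le V_\rho\le\mathbf E_\rho\mathbf E_\mu l^2.$$

The first gap can be arbitrarily large. If $\rho$ is uniform on $N$ hypotheses with uncorrelated losses, then $W_\rho=\mathbf E_\rho v/N$. As another example, consider linear regression with the squared loss, unit-norm inputs, and $\rho=\mathcal N(h_0,\tau^2I)$. Then $D_\rho=4\tau^2R(h_0)+2\tau^4$, whereas $W_\rho=v(h_0)$ for every $\tau$.

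For comparison, on clean data our main result gives, for all admissible $\rho$ and all integers $m\ge1$,
$$|G_\rho-\widehat G_{\rho,m}|\le(1+o(1))\sqrt{\frac{2\,(W_\rho+D_\rho/m)\,(mK_\rho+L+\log(m^2+m))}{n}}.\tag{3}$$
The $o(1)$ is explicit. It vanishes when the last bracket tends to infinity and is $o(n)$. The estimator uses no information about $\mu$, and no moment needs to be bounded over $\mathcal H$.

## 3 A new estimator using quadratic tests

**Notation.** We write $\mathrm{TV}$ for total variation distance, and $\mathrm{kl}(a;b)$ for the relative entropy between Bernoulli laws. Relative entropy dominates squared Hellinger distance, so
$$\mathrm{kl}(a;b)\ge(\sqrt a-\sqrt b)^2.\tag{4}$$
We also use the change of measure inequality, valid whenever its left side is defined:
$$\mathbf E_Qf\le\mathbf K(Q;\Pi)+\log\mathbf E_\Pi e^f.\tag{5}$$

**Estimator definition.** Fix $0\le2\epsilon<x<1$ and put $\kappa=\sqrt{x/(1-x)}$. For $w\in[0,1)$, define
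$$q_w(u)=1-w+w\big(\sqrt{1-x}+\sqrt x\,u\big)^2 .$$
This quadratic is at least $1-w$. Its expectation is at most one when $u$ has mean zero and variance at most one.

A distribution $P$ on $\mathbb R$ *accepts* a pair $(c,\sigma)\in\mathbb R\times(0,\infty)$ if
$$\int\log q_w\Big(\pm\frac{y-c}\sigma\Big)\,dP(y)\le\frac12\mathrm{kl}(2\epsilon;x)\quad\text{for all }w\in[0,1)\text{ and both signs.}\tag{6}$$
The pair is *plausible* for $P$ if it is accepted by some $P'$ with $\mathrm{TV}(P,P')\le\epsilon$. Set
$$T_{\epsilon,x}(P)=\inf\{c+\kappa\sigma:(c,\sigma)\text{ is plausible for }P\},$$
with value zero if no pair is plausible.

Quadratic tests of this kind appear in [1, 4]. Building estimators from pairwise tests and intersecting intervals is also an established method [8, 9]. When $\epsilon=0$, the threshold in (6) is $\frac12\log(1+\kappa^2)$, the exponent that van Parys and Zwart [24] prove optimal for one mean with known variance. Varying $w$ lets us compare candidates with different scales.

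**Lemma 3.** *Every pair $(c,\sigma)$ plausible for $P$ satisfies $|T_{\epsilon,x}(P)-c|\le\kappa\sigma$.*

*Proof.* It suffices to show that any two plausible pairs satisfy $c_2-c_1\le\kappa(\sigma_1+\sigma_2)$. Suppose this fails. Put $w=\sigma_1/(\sigma_1+\sigma_2)$, $u_j=(y-c_j)/\sigma_j$, and
$$a=\sqrt{1-x}+\sqrt x\,u_1,\qquad b=\sqrt{1-x}-\sqrt x\,u_2 .$$
We have $wu_1-(1-w)u_2=(c_2-c_1)/(\sigma_1+\sigma_2)>\kappa$. Hence $B=(wa+(1-w)b)^2$ does not depend on $y$, and $B>1/(1-x)$.

Let $f=1-w+wa^2$ and $g=w+(1-w)b^2$. Cauchy–Schwarz gives $fg\ge B$, and convexity gives $f+g\ge1+B$. For $\gamma\in(0,1]$ and every $y$, it follows that
$$q_{\gamma w}(u_1)\,q_{\gamma(1-w)}(-u_2)=(1-\gamma+\gamma f)(1-\gamma+\gamma g)\ge1-\gamma+\gamma B .$$
The two factors are also bounded below by the constants $1-\gamma w$ and $1-\gamma(1-w)$, whose product is at least $1-\gamma$.

Let $P_j$ accept $(c_j,\sigma_j)$, with $\mathrm{TV}(P,P_j)\le\epsilon$, and put $\eta=2\epsilon$. Since $\mathrm{TV}(P_1,P_2)\le\eta$, there are distributions $P_0,N_1,N_2$ with $P_j=(1-\eta)P_0+\eta N_j$. Adding the two instances of (6) gives
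$$\mathrm{kl}(\eta;x)\ge(1-\eta)\log(1-\gamma+\gamma B)+\eta\log(1-\gamma),$$
where the last term is absent if $\eta=0$. Take $\gamma=1-\eta/x$. Then $1-\gamma+\gamma B>(1-\eta)/(1-x)$, so the right side is strictly larger than $\mathrm{kl}(\eta;x)$. This is a contradiction. ∎

**High-probability bounds for the tests.** The correct location and scale depend on the posterior, so we must control all quadratics on one event. The next lemma does this without discretization. It is a two-moment analogue of the universal portfolio bound [7]. Jang et al. [13] used bounds of that type in PAC-Bayes for bounded losses.

**Lemma 4.** *Let $Y_1,\dots,Y_n$ be i.i.d. with variance $v<\infty$. There is a function $Z\ge1/2$ of the sample and its law, with $\mathbf EZ\le1$, having the following property. For every sample and every positive polynomial $q(y)=ay^2+a'y+a''$, with $\bar q=\mathbf Eq(Y_1)$,*
$$\prod_{i=1}^nq(Y_i)\le Z\,\bar q^{\,n-2}\,(2\bar q+nav)^2 .$$

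*Proof.* If $v=0$, take $Z=1$ when all $Y_i$ equal their mean, and $Z=\infty$ otherwise.

Now let $v>0$ and $u_i=(Y_i-\mathbf EY_1)/\sqrt v$. Let $e_j$ be the $j$th elementary symmetric polynomial in the $u_i$, with $e_0=1$. Its monomials are orthonormal, so $\mathbf Ee_j^2=\binom nj$. Therefore
$$Z=\sum_{j=0}^n\frac{e_j^2}{(j+1)(j+2)\binom nj}$$
satisfies $Z\ge1/2$ and $\mathbf EZ\le1$.

Since $q$ is positive, in the standardized variable it has the form $|\alpha+\beta u|^2$ with $\alpha,\beta\in\mathbb C$. Here $|\beta|^2=av$ and $|\alpha|^2+|\beta|^2=\bar q$. By Cauchy–Schwarz,
$$\prod_iq(Y_i)=\Big|\sum_j\alpha^{n-j}\beta^je_j\Big|^2\le Z\sum_j(j+1)(j+2)\binom nj|\alpha|^{2(n-j)}|\beta|^{2j}.$$
The last sum equals $\bar q^{\,n}\,\mathbf E(N+1)(N+2)$, where $N$ is binomial with mean $\lambda=nav/\bar q$. Finally, $\mathbf E(N+1)(N+2)\le\lambda^2+4\lambda+2\le(2+\lambda)^2$. ∎

**Proposition 5.** *Let $\Pi$ be a prior on a space $\Theta$, and let $Y:\Theta\times\mathcal Z\to\mathbb R$ be measurable. On an event of probability at least $1-\delta$,*
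$$\sum_{i=1}^n\mathbf E_Q\log q_w\Big(\pm\frac{Y(\theta,z_i)+b(\theta)-c}\sigma\Big)\le\mathbf K(Q;\Pi)+\log\frac1\delta+2\log(2+nx).$$
*This holds simultaneously for all $x\in(0,1)$, $w\in[0,1)$ and both signs, and for all distributions $Q$, measurable functions $b$, and numbers $c$ and $\sigma>0$ such that $Y+b$ has mean $c$ and variance at most $\sigma^2$ under $Q\otimes\mu$.*

*Proof.* Let $v_\theta=\operatorname{var}_\mu Y(\theta,z)$, and let $Z_\theta$ be the variable of Lemma 4. Set $Z_\theta=1$ where the second moment is infinite. The explicit formula shows that $Z_\theta$ is jointly measurable. By Tonelli's theorem and Markov's inequality, $\mathbf E_\Pi Z_\theta\le1/\delta$ with probability at least $1-\delta$. Work on this event.

For $Q$-almost every $\theta$, apply Lemma 4 to $y\mapsto q_w(\pm(y+b(\theta)-c)/\sigma)$. Its leading coefficient is $wx/\sigma^2$. Its mean satisfies $\bar q_\theta\ge1-w$ and $\mathbf E_Q\bar q_\theta\le1$. Also $\mathbf E_Qv_\theta\le\sigma^2$. Take logarithms and integrate. Since $n\ge2$, Jensen's inequality bounds the left side of the claim by
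$$\mathbf E_Q\log Z_\theta+(n-2)\log\mathbf E_Q\bar q_\theta+2\log\big(2\mathbf E_Q\bar q_\theta+nwx\big).$$
This is at most $\mathbf E_Q\log Z_\theta+2\log(2+nx)$. Now apply (5) to $\log Z_\theta$. ∎

## 4 PAC-Bayesian bounds for heavy-tailed data

For $\mathbf h=(h_1,\dots,h_m)\in\mathcal H^m$, define the averaged loss
$$Y_m(\mathbf h,z)=\frac1m\sum_{j=1}^ml(h_j;z).$$
Under $\rho^{\otimes m}\otimes\mu$, conditioning on $z$ gives the first two identities below. The third is additivity of relative entropy.
$$\mathbf EY_m=G_\rho,\qquad\operatorname{var}Y_m=W_\rho+D_\rho/m,\qquad\mathbf K(\rho^{\otimes m};\nu^{\otimes m})=mK_\rho.\tag{7}$$

Repeated posterior draws have been used to study majority votes and predictive distributions [16, 17, 22], and $W_\rho$ itself appears in [16]. Here the target remains $G_\rho$, and the draws serve to trade variance against relative entropy.

**A motivating pre-theorem.** The trade is already visible with Holland's truncation.

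**Theorem 6.** *Fix $m\ge1$ and $s>0$. With probability at least $1-2\delta$, for all admissible $\rho$,*
$$\Big|G_\rho-\frac sn\sum_i\mathbf E_{\rho^{\otimes m}}\psi\Big(\frac{Y_m(\mathbf h,z_i)}s\Big)\Big|\le\frac{G_\rho^2+W_\rho+D_\rho/m}{2s}+\frac{s(mK_\rho+L)}n .$$

*Proof.* Apply (1) to the loss $Y_m$ and the prior $\nu^{\otimes m}$, and use (7). ∎

The term $G_\rho^2$ can erase the gain, and the best $s$ depends on $\rho$ and on unknown moments. The estimator of section 3 removes both defects.

**Unknown location and scale.** Fix $\epsilon\in[0,1/2)$. We observe $z_1',\dots,z_n'$, which differs from the clean sample in at most $\epsilon n$ positions. The changes may depend arbitrarily on the clean sample. The setting of section 2 is $\epsilon=0$.

Let $\widehat P_{\rho,m}$ be the law of $Y_m(\mathbf h,z_I')$, where $\mathbf h\sim\rho^{\otimes m}$ and $I$ is an independent uniform index. Put
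$$k=mK_\rho+\log\frac{m(m+1)}\delta .$$
Let $x=x_{\rho,m}$ be the smallest solution in $(2\epsilon,1)$ of
$$n\,\mathrm{kl}(2\epsilon;x)=2k+4\log(2+nx).\tag{8}$$
A solution exists because the left side is zero at $2\epsilon$ and diverges at $1$. Our estimator is
$$\widehat G_{\rho,m}=T_{\epsilon,x}(\widehat P_{\rho,m}).$$

**Theorem 7** (Main theorem). *For every $\mu$, on an event of probability at least $1-\delta$, the following holds for all admissible $\rho$, all integers $m\ge1$, and all permitted corruptions:*
$$|G_\rho-\widehat G_{\rho,m}|\le\sqrt{\Big(W_\rho+\frac{D_\rho}m\Big)\frac{x}{1-x}}.\tag{9}$$
*Moreover,*
$$\sqrt x\le\sqrt{\frac{2t}n}+\sqrt{2\epsilon},\qquad\text{where } t=k+2\log(6k+6n\epsilon+30).\tag{10}$$

*Remark 8* (Comparison). Taking $\epsilon=0$ gives (3). Under the assumptions of Theorem 1 we have $V_\rho\le M_2-G_\rho^2$. So the case $m=1$ is already a two-sided bound of order $n^{-1/2}$, with a square root on $K_\rho$ and without $M_3$, $\nu_n^*(\mathcal H)$, or knowledge of $M_2$.

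Compared with (1), this case centers the second moment and needs no scale. Compared with (2), it has no empirical second moment on the right. The cost is the lower-order logarithm in $t$, so a perfectly tuned (1) can be numerically smaller when $K_\rho+L$ is small. For a single hypothesis, the leading constant $\sqrt2$ with unknown variance is due to Lee and Valiant [18]. Taking $m>1$ can improve the order of the bound, as Corollary 10 and Proposition 14 show.

*Remark 9* (Corruption). As $n\to\infty$ and then $m\to\infty$, the right side of (9) tends to $\sqrt{2\epsilon W_\rho/(1-2\epsilon)}$. This matches the usual two-point obstruction. The two laws that put mass $2\epsilon$ at $a$ or at $-a$, and the rest at zero, are both within total variation $\epsilon$ of their average. Their means lie $\sqrt{2\epsilon/(1-2\epsilon)}$ standard deviations on either side of zero.

*Proof of Theorem 7.* For each $m$, apply Proposition 5 to $Y_m$ and $\nu^{\otimes m}$, with failure probability $\delta/(m(m+1))$. These probabilities sum to $\delta$. Work on the intersection of the good events.

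Fix $\rho$ and $m$, and take any $\sigma>\sqrt{W_\rho+D_\rho/m}$. Let $P'$ be the analogue of $\widehat P_{\rho,m}$ for the clean sample, so that $\mathrm{TV}(P',\widehat P_{\rho,m})\le\epsilon$. Use Proposition 5 with $Q=\rho^{\otimes m}$ and $b=0$. By (7) and (8),
$$\int\log q_w\Big(\pm\frac{y-G_\rho}\sigma\Big)dP'(y)\le\frac{k+2\log(2+nx)}n=\frac12\mathrm{kl}(2\epsilon;x).$$
Thus $(G_\rho,\sigma)$ is plausible for $\widehat P_{\rho,m}$. Lemma 3 gives $|G_\rho-\widehat G_{\rho,m}|\le\kappa\sigma$. Letting $\sigma$ decrease proves (9).

For (10), put $\bar x=(\sqrt{2t/n}+\sqrt{2\epsilon})^2$. We may assume $\bar x<1$. With $A=6k+6n\epsilon+30$,
$$2+n\bar x\le2+4n\epsilon+4t=\tfrac23A-18+8\log A\le A .$$
The last inequality holds at $A=30$, and for larger $A$ by differentiation. Using (4),
$$n\,\mathrm{kl}(2\epsilon;\bar x)\ge2t=2k+4\log A\ge2k+4\log(2+n\bar x).$$
By continuity, the smallest solution of (8) is at most $\bar x$. ∎

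The next choice of $m$ uses no information about the variances. Set
$$m_\rho=\Big\lceil\frac{L+n\epsilon}{K_\rho+1}\Big\rceil,\qquad S_\rho=m_\rho(K_\rho+1).$$
Then
$$\max\{1,L+n\epsilon\}\le S_\rho\le K_\rho+1+L+n\epsilon.\tag{11}$$

**Corollary 10** (No tuning). *On the event of Theorem 7, every admissible $\rho$ with $K_\rho+1+L+n\epsilon\le n/100$ satisfies*
$$|G_\rho-\widehat G_{\rho,m_\rho}|\le8\sqrt{\frac{V_\rho(K_\rho+1)+W_\rho\log(1/\delta)}n+W_\rho\,\epsilon}.$$

*Proof.* Drop the subscripts. Since $\log(m(m+1))\le m$, we have $k+n\epsilon\le2S$. Hence
$$t+n\epsilon\le2S+2\log(12S+30)\le9.5S.$$
By (10), $x\le38S/n\le0.38$, and so $x/(1-x)\le64S/n$. By (11),
$$(W+D/m)S=WS+D(K+1)\le V(K+1)+W(L+n\epsilon).$$
Substitute these bounds into (9). ∎

**Infinite variance.** With larger parameters, the same construction adapts to an unknown number of moments. Define
$$\mathsf w_p(\rho)=\|\mathbf E_\rho l-G_\rho\|_{L^p(\mu)},\qquad\mathsf d_p(\rho)=\|l-\mathbf E_\rho l\|_{L^p(\rho\otimes\mu)} .$$
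With $\alpha=S_\rho/n$, put $\widetilde G_\rho=T_{11\alpha,\,100\alpha}(\widehat P_{\rho,m_\rho})$. This estimator does not depend on $p$.

**Theorem 11.** *Suppose each $l(h;\cdot)$ is $\mu$-integrable. On an event of probability at least $1-\delta$,*
$$|G_\rho-\widetilde G_\rho|\le47\,\mathsf w_p(\rho)\Big(\frac{K_\rho+1+L}n+\epsilon\Big)^{1-1/p}+94\,\mathsf d_p(\rho)\Big(\frac{K_\rho+1}n\Big)^{1-1/p}.$$
*This holds for all permitted corruptions, all $p\in(1,2]$, and all $\rho$ with $l\in L^p(\rho\otimes\mu)$ and $K_\rho+1+L+n\epsilon\le n/200$.*

**Lower bounds.** We now take $\epsilon=0$. An estimator is any real-valued function $\widehat G_\rho$ of the sample and of $\rho$. Define
$$\Phi(W,D,K,L)=\inf_{m\in[1,\infty)}\sqrt{2(W+D/m)(mK+L)},$$
where the infimum is over real $m$. Expanding the product gives
$$\Phi^2\ge2\big((W+D)K+WL\big).\tag{12}$$

**Theorem 12.** *Let $W,D>0$, $K>\log4$ and $\delta\le1/8$. For every $n$ there are finite sets $\mathcal H$ and $\mathcal Z$, with uniform prior and a non-negative loss, such that the following holds. For every estimator there is a law $\mu$ under which, with probability greater than $\delta$, some $\rho$ with $K_\rho\le K$, $W_\rho\le W$ and $D_\rho\le D$ satisfies*
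$$|G_\rho-\widehat G_\rho|\ge\frac{\Phi(W,D,K-\log4,L-\log8)-\sqrt W-\sqrt D}{\sqrt n}.$$

*Remark 13* (Sharpness). The infimum defining $\Phi$ is attained at $m_*=\max\{1,\sqrt{DL/(WK)}\}$. Let $K\to\infty$ with $m_*K+L=o(n)$. By (12), $\sqrt W+\sqrt D\le\Phi/\sqrt K$, so the lower bound is $(1-o(1))\Phi/\sqrt n$. In particular, Corollary 10 has the optimal order on clean data.

For integers $m\le2m_*$, Theorem 7 gives the upper bound
$$(1+o(1))\sqrt{2(W+D/m)(mK+L)/n}.$$
The leading constants therefore agree if $m_*$ is an integer or tends to infinity. This includes the whole range $DL\le WK$.

In the remaining cases, choose an integer $m$ within a factor $\sqrt2$ of $m_*$, and write
$$(W+D/m)(mK+L)=WL+DK+\sqrt{WLDK}\Big(\frac m{m_*}+\frac{m_*}m\Big).$$
Since $WL+DK\ge2\sqrt{WLDK}$, the ratio of the upper bound to the lower bound is asymptotically at most
$$\big(1+\tfrac14(3/\sqrt2-2)\big)^{1/2}<1.016.$$

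The next result shows that a better analysis of the earlier estimators would not suffice. Call an estimator *hypothesis-wise* if
$$\widehat G_\rho=\mathbf E_\rho F\big(l(h;z_1),\dots,l(h;z_n)\big),$$
where $F$ may depend on $n$, $\delta$, $K_\rho$ and the given variance bounds. All estimators in Theorems 1 and 2 have this form.

**Proposition 14.** *Let $0<W\le D/2$, and let $J\in\{1,\dots,n\}$ satisfy $(D/W)^J\le1/(8\delta)$. For every hypothesis-wise estimator there is a finite problem in which, with probability greater than $\delta$, some $\rho$ with $K_\rho=\log2$, $W_\rho\le W$ and $D_\rho\le D$ satisfies*
$$|G_\rho-\widehat G_\rho|\ge\tfrac18\sqrt{DJ/n}.$$

For example, take $W=D/L$, with $L$ large and $L\le n/200$. Hypothesis-wise estimators then incur error of order at least $\sqrt{DL/(n\log L)}$, while Corollary 10 gives $O(\sqrt{D/n})$.

One might also hope to replace $V_\rho$ by $\mathbf E_\rho v$, dropping the spread $\operatorname{var}_\rho R$ of the risks. No estimator permits this.

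**Proposition 15.** *For every $n$ and $B>0$ there are finite sets $\mathcal H$ and $\mathcal Z$, a prior and a loss with the following property. For every estimator there is a law $\mu$ with $\max_hv(h)\le1$ under which, with probability at least $3/8$, some $\rho$ with $K_\rho\le1$ has $|G_\rho-\widehat G_\rho|\ge B$.*

**Choosing the posterior.** Because Theorem 7 is two-sided, minimizing its upper bound gives a guarantee in terms of true risks. Let $B(\rho,m)$ be a known upper bound on the right side of (9), over a family $\mathcal F$ of admissible posteriors. Under the second-moment assumption of Theorem 1 alone, one may take $B=\sqrt{M_2x/(1-x)}$.

**Proposition 16.** *Suppose $(\widehat\rho,\widehat m)$ minimizes $\widehat G_{\rho,m}+B(\rho,m)$ over $\mathcal F\times\mathbb N$ to within $\iota\ge0$. On the event of Theorem 7,*
$$G_{\widehat\rho}\le\widehat G_{\widehat\rho,\widehat m}+B(\widehat\rho,\widehat m)\le\inf_{\rho\in\mathcal F,\ m\ge1}\{G_\rho+2B(\rho,m)\}+\iota .$$

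*Proof.* The first inequality is (9). The second follows from near-minimality and $\widehat G_{\rho,m}\le G_\rho+B(\rho,m)$. ∎

*Remark 17* (Comparison with the robust Gibbs posterior). Holland's estimator is linear in $\rho$, so his bound is minimized by an explicit Gibbs posterior. Ours is nonlinear, and we claim neither a closed form nor an efficient algorithm for the minimizer. Our estimator needs no variance bounds, but evaluating the width in (9) does need them.

## 5 Conclusions

Averaging over posterior draws before robust estimation makes the cost of confidence and corruption depend on the variance of the Gibbs loss. The resulting bounds hold for all posteriors at once, use estimators that need no moment information, and extend to infinite variance. Hypothesis-wise estimators cannot attain them.

Three questions remain open. The first is whether the factor $1.016$, caused by rounding $m$, can be removed. The second is whether the best constant can be reached without knowing $D/W$, since Corollary 10 adapts only up to a constant factor. The third is how to optimize the bound efficiently.

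## A Technical appendix

### A.1 Additional proofs

**Infinite variance.** We trim the losses in the analysis only, and treat the trimmed values as additional corruption.

*Proof of Theorem 11.* For each $m$, let $\bar R(\mathbf h)=\mathbf E_\mu Y_m$ and $X=Y_m-\bar R$. Give $\Theta=\mathcal H^m\times\{1,2,\dots\}$ the prior $\Pi$ that is the product of $\nu^{\otimes m}$ and the weights $2^{-j}$. For $\theta=(\mathbf h,j)$, define
$$\tau_\theta=\min\{\tau\ge0:\mu(|X|>\tau)\le j/n\},\qquad X'=X\,\mathbf 1\{|X|\le\tau_\theta\}.$$
Let $N_\theta$ count the clean observations with $|X(\mathbf h,z_i)|>\tau_\theta$. This count is binomial with mean at most $j$, so $\mathbf Ee^{N_\theta-2j}\le1$.

Put $\delta_m=\delta/(2m(m+1))$. With probability at least $1-\delta$, two statements hold for every $m$: the conclusion of Proposition 5 for $X'$ at level $\delta_m$, and $\mathbf E_\Pi e^{N_\theta-2j}\le1/\delta_m$. Work on this event.

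Fix $\rho$ and $p$. Write $m=m_\rho$, $S=S_\rho=n\alpha$ and $G=G_\rho$. All norms below are under $\rho^{\otimes m}\otimes\mu$. Take $\beta>\|Y_m-G\|_p$. Then $\|\bar R-G\|_p\le\beta$ and $\|X\|_p\le2\beta$. Put
$$\tau_0=\beta\alpha^{-1/p},\qquad j(\mathbf h)=1+\lfloor n\,\mu(|X|>2\tau_0)\rfloor .$$
Let $Q$ be the law of $(\mathbf h,j(\mathbf h))$ for $\mathbf h\sim\rho^{\otimes m}$. Under $Q$ we have $\tau_\theta\le2\tau_0$. Markov's inequality gives $\mathbf E_Qj\le1+n\alpha\le2S$. By (11),
$$\mathbf K(Q;\Pi)+\log(1/\delta_m)\le mK_\rho+2S\log2+L+\log2+m\le4.1S .$$
Hence (5) gives $\mathbf E_QN_\theta\le4S+4.1S\le9S$.

Let $b=\bar R$ when $|\bar R-G|\le\tau_0$, and $b=G$ otherwise. The second case has probability at most $\alpha$. Let $P'$ be the law of $X'(\theta,z_I)+b(\theta)$, with $\theta\sim Q$ and $I$ uniform. This variable differs from $Y_m(\mathbf h,z_I')$ only through trimming, the change in $b$, or corruption. Therefore
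$$\mathrm{TV}(P',\widehat P_{\rho,m})\le9\alpha+\alpha+\epsilon\le11\alpha .$$

Let $c$ be the mean of $X'+b$ under $Q\otimes\mu$. Under this law, trimming has probability at most $\mathbf E_Qj/n\le2\alpha$. Hölder's inequality gives
$$|c-G|\le2\beta(2\alpha)^{1-1/p}+\beta\alpha^{1-1/p}\le4\beta\alpha^{1-1/p}.$$
The standard deviation of $X'+b$ is at most
$$\|X'\|_2+\|b-G\|_2\le\sqrt{(2\tau_0)^{2-p}(2\beta)^p}+\sqrt{\tau_0^{2-p}\beta^p}=3\beta\alpha^{1/2-1/p}=:\sigma .$$

Take $x=100\alpha$, which is at most $1/2$. Proposition 5 bounds the test integrals of $(c,\sigma)$ under $P'$ by
$$\frac{4.1S+2\log(2+100S)}n\le13.4\alpha\le\frac\alpha2(10-\sqrt{22})^2\le\frac12\mathrm{kl}(22\alpha;100\alpha),$$
using $S\ge1$ and (4). So $(c,\sigma)$ is plausible, and Lemma 3 yields
$$|\widetilde G_\rho-G|\le\sqrt{200\alpha}\,\sigma+|c-G|\le47\beta\alpha^{1-1/p}.$$
Let $\beta$ decrease to $\|Y_m-G\|_p$.

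The von Bahr–Esseen inequality [3] states that $\mathbf E|\sum_j\xi_j|^p\le2\sum_j\mathbf E|\xi_j|^p$ for independent centered variables and $1\le p\le2$. Applied conditionally on $z$, it gives
$$\|Y_m-G\|_p\le\mathsf w_p(\rho)+2m^{1/p-1}\mathsf d_p(\rho).$$
The theorem follows from (11) and $\alpha/m=(K_\rho+1)/n$. ∎

**Erased columns.** For $\lambda\ge0$, let $P_{\pm\lambda}$ be the law on the two points $\pm\sqrt{1+\lambda^2}$ with mean $\pm\lambda$. Both laws have variance one. Relative to $n$ uniform signs with sum $\Sigma$, their $n$-fold products have densities
$$(1+\lambda^2)^{-n/2}\exp(\pm\Sigma\operatorname{arsinh}\lambda).$$
Since $\mathbf E|\Sigma|\le\sqrt n$, Jensen's inequality shows that the minimum of the two product measures has mass at least
$$(1+\lambda^2)^{-n/2}e^{-\sqrt n\operatorname{arsinh}\lambda}\ge\max\big\{e^{-n\lambda^2/2-\sqrt n\lambda},\ (1+2\lambda)^{-2n}\big\}.\tag{13}$$

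Let $\omega$ be at most this mass, and let $s$ be a sign. A column of $n$ draws from $P_{s\lambda}$ can be generated in two steps. First declare it *erased* with probability $\omega$, independently of $s$. If it is erased, draw it from the normalized minimum measure, which does not depend on $s$. Otherwise draw it from the residual law.

Put $g(t)=\sqrt{2t+1}-1$. For $\lambda=g(t)/\sqrt n$, inequality (13) allows $\omega=e^{-t}$.

*Proof of Theorem 12.* Put $K'=K-\log4$ and $L'=L-\log8$. Define
$$u=\max\Big\{0,\frac{WK'-DL'}{W+D}\Big\},\qquad t_1=L'+u,\qquad t_2=K'-u .$$
Then
$$\sqrt{2Wt_1}+\sqrt{2Dt_2}=\Phi(W,D,K',L').$$
Indeed, both sides equal $\sqrt{2(W+D)(K'+L')}$ if $DL'\le WK'$, and $\sqrt{2WL'}+\sqrt{2DK'}$ otherwise.

Let $\lambda_j=g(t_j)/\sqrt n$. Since $g(t)>\sqrt{2t}-1$, we can choose $W'\in(0,W)$ such that
$$\Delta=\sqrt{W'}\lambda_1+\sqrt D\lambda_2$$
is at least the claimed lower bound.

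Let $\mathcal H=\{1,\dots,N_1\}\times\{1,\dots,N_2\}$, where $N_1=\lfloor e^u\rfloor$ and $N_2$ is large. An observation has independent coordinates $\xi_a\sim P_{s_a\lambda_1}$ and $\zeta_{ab}\sim P_{s_{ab}\lambda_2}$, so that the signs determine $\mu$. Set
$$l((a,b);z)=C+\sqrt{W'}\,\xi_a+\sqrt D\,\zeta_{ab},$$
with $C$ large enough that $l\ge0$. Draw all signs independently and uniformly. Generate the $\xi$-columns and $\zeta$-columns with erasure probabilities $e^{-t_1}$ and $e^{-t_2}$ respectively.

We have $N_1e^{-t_1}\ge4\delta$. So some $\xi$-column is erased with probability at least $1-e^{-4\delta}\ge3\delta$. Let $a$ be the first such index. Let $E$ be the event that $a$ exists and that each sign occurs at least $N_2e^{-t_2}/4$ times among the erased columns $\zeta_{ab}$. For large $N_2$, the law of large numbers gives $\mathbf P(E)\ge9\delta/4$.

On $E$, let $A$ be the set of $b$ for which $\zeta_{ab}$ is erased and $s_{ab}=s_a$. Let $\rho$ be uniform on $\{a\}\times A$. For large $N_2$,
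$$K_\rho\le u+t_2+\log4=K,\qquad W_\rho=W'+\frac D{|A|}\le W,\qquad D_\rho=D\Big(1-\frac1{|A|}\Big)\le D,$$
and $G_\rho=C+s_a\Delta$.

Now reverse $s_a$ and the signs $s_{ab}$ of all erased columns with this $a$. This is a probability-preserving involution of $E$. It fixes the sample and $\rho$, and it changes $G_\rho$ by $2\Delta$. Hence, given $E$, any estimator has error at least $\Delta$ with probability at least $1/2$. The failure probability averaged over the signs is at least $9\delta/8$, so it exceeds $\delta$ for some fixed choice of signs. ∎

*Proof of Proposition 15.* Take $\mathcal H=\{0,1,\dots,N\}$. Give $0$ prior mass $1/2$, and spread the rest uniformly. Set $l(0;z)=0$ and $l(b;z)=\zeta_b$, with independent $\zeta_b\sim P_{s_b\lambda}$. Draw independent uniform signs $s_0,\dots,s_N$, where $s_0$ is auxiliary. By (13), we may use erasure probability $\omega=(1+2\lambda)^{-2n}$.

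For large $N$, with probability at least $3/4$, each sign occurs at least $N\omega/4$ times among the erased columns. On this event, let $A$ consist of the erased columns with sign $s_0$. Let $\rho$ put mass $\tau=0.3/\log(4/\omega)$ uniformly on $A$, and the rest on $0$. By convexity,
$$K_\rho\le\log2+\tau\log(4/\omega)\le1.$$
Also $G_\rho=s_0\tau\lambda$. Reversing $s_0$ and all erased signs, as above, forces error at least $\tau\lambda$ with average probability at least $3/8$. Some fixed choice of signs attains this probability. Finally, $\tau\lambda\to\infty$ as $\lambda\to\infty$. ∎

**Hypothesis-wise estimators.** Such an estimator cannot tell whether the large losses of different hypotheses occur at the same observations.

*Proof of Proposition 14.* Put $p_0=J/(4n)$, $p_1=p_0W/D$ and $a=\sqrt{D/p_0}$. Take $2N$ hypotheses with $N\ge D/W$, a uniform prior, $\mathcal Z=\{0,1\}^{2N}$, and $l(h;z)=az_h$. Under $\mu_0$, the coordinates are independent Bernoulli$(p_0)$ variables. Under $\mu_1$, they all equal one Bernoulli$(p_1)$ variable.

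Any $\rho$ uniform on $N$ hypotheses has $K_\rho=\log2$. Under either law it satisfies $W_\rho\le W$ and $D_\rho\le D$. Its risk under $\mu_j$ is $ap_j$, and half the gap between these risks is
$$\frac{a(p_0-p_1)}2\ge\frac{ap_0}4=\frac18\sqrt{\frac{DJ}n}.$$

Let $P_j=\mathrm{Bernoulli}(p_j)^{\otimes n}$ and
$$\mathcal B=\{y\in\{0,1\}^n:F(ay)\ge a(p_0+p_1)/2\}.$$
If $P_1(\mathcal B)>\delta$, the claim holds under $\mu_1$.

Suppose instead that $P_1(\mathcal B)\le\delta$. On vectors with at most $J$ ones, the likelihood ratio $P_0/P_1$ is at most $(D/W)^J$. By Markov's inequality, the other vectors have $P_0$-mass at most $1/4$. Therefore
$$P_0(\mathcal B)\le\tfrac14+(D/W)^J\delta\le\tfrac38 .$$
A second use of Markov's inequality shows that, under $\mu_0$, at least $N$ columns lie outside $\mathcal B$ with probability at least $1/4>\delta$. For $\rho$ uniform on $N$ such columns, the estimate is below $a(p_0+p_1)/2$, while the risk is $ap_0$. ∎
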